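# The Optimal Time Exponent of L0-norm Robust Top-*k* Prediction from Randomized Ablation, under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized ablation shows a base classifier $e$ of the $d$ pixels of an input and takes a vote. The known top-$k$ certified radius of this vote is below $(d/e)\ln(k+1)$. Yet a base classifier that is correct on every ablation determines the label after $\lfloor(d-e)/2\rfloor$ pixel changes. We determine how much of this gap can be closed in a given prediction time.

Let $\lambda=r\ln\frac{d}{d-e}$, and let $\eta$ bound the base classifier's error on ablations of the clean input. For fixed $\varepsilon>0$, $r=o(d-e)$ and $r,\lambda\to\infty$, we give a black-box defense that withstands $r$ perturbed pixels whenever $\eta\le\exp(-\varepsilon\lambda)\min\{\exp(-\lambda),k\exp(-2\lambda)\}$. It takes time $\exp((1+\varepsilon)\lambda)$, up to polynomial factors.

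Under the randomized Strong Exponential Time Hypothesis (SETH), no defense that works for all base classifiers has a time exponent below $\lambda$ by a constant factor. This holds even if $\eta=0$, the defense reads the classifier's circuit, and it outputs polynomially many labels. The lower bound assumes regularly growing parameters with $\lambda/\ln d\to\infty$, and $2d+c$ pixel values for $c$ labels. In this regime, the best radius that can be guaranteed in time $N$ is
$$(1\pm o(1))\,\frac{\min\{\ln N,\ \ln(1/\eta),\ \frac12\ln(k/\eta)\}}{\ln\frac d{d-e}}.$$

## 1 Introduction

In an $\ell_0$-norm attack, an attacker overwrites a few pixels of an input to change a classifier's prediction. A certified defense proves that no change of at most $r$ pixels succeeds. A standard defense of this kind is *randomized ablation* (Levine & Feizi, 2020). It keeps $e$ of the $d$ pixels at random, applies a base classifier, and votes over many such trials. Jia et al. (2022) extended it to top-$k$ predictions and proved that their radius is almost tight for that vote. They proposed two ways to seek larger radii: other noise, and knowledge of the base classifier.

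There appears to be much room. Their radius is below $(d/e)\ln(k+1)$, however accurate the base classifier is. If the base classifier is correct on every ablation of the clean input, exhaustive search recovers the label after $\lfloor(d-e)/2\rfloor$ changes. For $e=\sqrt d$ and constant $k$, these radii are $O(\sqrt d)$ and about $d/2$. The obstacle here is computation, and a tightness theorem for one voting rule does not measure it.

**Our work:** We ask what radius *any* defense can guarantee in time $N$, given only that the base classifier errs on at most an $\eta$ fraction of the clean input's ablations. Under randomized SETH, and for the regular parameters and alphabet of Section 2.3, the answer is
$$r=(1\pm o(1))\,\frac{\min\{\ln N,\ \ln(1/\eta),\ \frac12\ln(k/\eta)\}}{\ln\frac d{d-e}}.\tag{1}$$
The main restrictions are that $r=o(d-e)$ and that the numerator grows faster than $\ln d$. For $e\ll d$, the denominator is about $e/d$.

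Equation (1) separates the roles of lists and time. The radius that voting reaches with $k$ labels can be reached with one label in time about $k$, provided $\eta$ is somewhat below $1/k^2$. Longer lists tolerate more base-classifier error, but they do not reduce the time exponent. In the worst case over base classifiers, neither other noise nor white-box analysis reduces it.

The upper bound replaces the vote with a zero-sum game in which two players veto pixels. The lower bound hides a satisfying assignment in the locations of the attacked pixels, so that every ablation missing those locations reveals it.

We make three contributions:

- We give a black-box top-$k$ defense that attains (1), with no complexity assumption (Theorem 1).
- We prove that a smaller time exponent would refute randomized SETH, even with white-box access and $\eta=0$ (Theorem 2).
- We prove unconditionally that both conditions on $\eta$ are necessary, and that non-adaptive masks lose a factor of two in radius for constant $k$ (Theorem 3).

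## 2 Theoretical Results

### 2.1 Defenses built from a base classifier

An input is $\mathbf x\in\Sigma^d$, and the labels are $[c]=\{1,\dots,c\}$. We assume $1\le e<d$, $1\le r\le d-e$ and $1\le k<c$. For an $e$-set $S\subseteq[d]$, the ablated input $\mathbf x_S$ keeps the pixels in $S$ and replaces the others with a special symbol. A deterministic base classifier $f$ maps ablated inputs to labels. For uniform $S$, let $p_l(\mathbf x)=\Pr(f(\mathbf x_S)=l)$.

A *defense* is any randomized algorithm that receives the parameters, a circuit for $f$ of size $|f|$, and an input $\mathbf z$. It outputs a list $g_k(\mathbf z)$ of at most $k$ labels. It is *$(\eta,r)$-robust for $f$* if, for all $\mathbf x,\mathbf z,l$,
$$p_l(\mathbf x)\ge1-\eta\ \text{ and }\ \|\mathbf z-\mathbf x\|_0\le r\quad\Longrightarrow\quad\Pr(l\in g_k(\mathbf z))\ge1-\alpha.\tag{2}$$
The probability is over the defense's coins. Unless stated otherwise, $\alpha=1/(4k)$, which excludes random guessing even when $c=k+1$.

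Our results are expressed through
$$\lambda=r\ln\frac d{d-e}.$$
A uniform $S$ avoids a given $r$-set with probability $\binom{d-e}{r}/\binom dr\le\exp(-\lambda)$.

### 2.2 Deriving a robust classifier from a veto game

**Derivation goal:** For large $\lambda$, almost every ablation contains an attacked pixel, so the attacker can control almost every vote. About $\exp(\lambda)$ random ablations are needed to see one clean vote. We aim to identify the true label at essentially this cost, although we cannot tell which votes are clean.

**Defining the game:** We recover the label one bit at a time. One player wants the bit to be 1 and the other wants it to be 0. Each vetoes $r$ pixels, and $f$ is evaluated on a random ablation avoiding both vetoes. The player on the correct side can veto the attacked pixels. The other player can then inflate the base classifier's error by a factor of only about $\exp(2\lambda)$. For small $\eta$, the value of the game therefore reveals the bit.

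**Computing its value:** Estimating all payoffs from uniform ablations takes about $\exp(2\lambda)$ queries. Instead, we draw a veto from one player's current mixed strategy and sample an ablation avoiding it. This ablation also avoids any given opposing veto with probability about $\exp(-\lambda)$. Multiplicative weights then needs only about $\exp(\lambda)$ queries.

There are still too many vetoes to enumerate. We therefore group pixels into blocks and build the ablation in $m$ rounds, each a smaller game whose payoffs are the values of the next round. Query counts multiply across rounds, giving about $\exp(\lambda/m)^m$. The enumeration overhead is paid only once in this product, and it is $\exp(\varepsilon\lambda)$ for a large constant $m$.

**Using the list:** For $k>1$, we play the first few rounds without vetoes and accept that they are clean with probability only of order $1/k$. Repeating the procedure and returning the $k$ most frequent labels retains the true one.

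**Theorem 1 (Certified radius in a given time).** *For every $\varepsilon\in(0,1)$ there is $\kappa>0$ with the following property. Suppose $r\le\kappa(d-e)$, $\min\{r,\lambda\}\ge1/\kappa$, and*
$$\eta\le\exp(-\varepsilon\lambda)\cdot\min\{\exp(-\lambda),\ k\exp(-2\lambda)\}.\tag{3}$$
*Then, for every $\alpha\in(0,1/4]$, one defense satisfies (2) for all alphabets and all $f$. It only evaluates $f$ on ablations of $\mathbf z$. Counting each evaluation as one step, its running time is*
$$\exp((1+\varepsilon)\lambda)\cdot\ln(1/\alpha)\cdot\mathrm{poly}(d,\log c).$$

*Proof.* See Appendix A. ∎

### 2.3 Tightness among all defenses

For the lower bounds, take $|\Sigma|=2d+c$. We call functions $e,r,k,c$ of $d$ *regular* if:

- they are computable in time $\mathrm{poly}(d)$;
- $r=o(d-e)$, $\lambda/\ln d\to\infty$, and $\lambda(d+1)/\lambda(d)\to1$;
- either $k\le d^{O(1)}$ or $c\ge\exp(\lambda)$.

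An example is $e=\lceil d^{1/2}\rceil$ and $r=\lceil d^{2/3}\rceil$, with any constants $k<c$.

Randomized SETH is the bounded-error version of the hypothesis of Impagliazzo & Paturi (2001). It says that for every $\varepsilon>0$ there is a clause width for which $n$-variable CNF satisfiability cannot be decided in time $O(2^{(1-\varepsilon)n})$.

**Hiding a witness in the attack:** We assign a set $T_w$ of at most $r$ pixels to each string $w$ of about $\lambda/\ln2$ bits. From *any* $e$-set $S$, one can efficiently list all $w$ with $T_w\cap S=\emptyset$. A clean input encodes a satisfiable circuit, and displays the label on $T_w$, where $w$ is its first satisfying assignment.

An ablation that meets $T_w$ reads the label. An ablation that misses $T_w$ finds $w$ and computes the label. So the base classifier is always correct. The attacker removes the displayed label and leaves only the encoded circuit.

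**Theorem 2 (Tightness of the time exponent).** *Fix regular parameters and $\varepsilon\in(0,1)$. Suppose a defense runs in time $\exp((1-\varepsilon)\lambda)\cdot\mathrm{poly}(d,|f|)$ and is $(0,r)$-robust for every $f$, for all large $d$. Then, for every constant $C$, satisfiability of Boolean circuits with $n$ inputs and $Cn$ gates can be decided in randomized time $2^{(1-\varepsilon/2)n+o(n)}$. In particular, randomized SETH is false.*

*Proof.* See Appendix B. ∎

The defense in Theorem 2 may inspect $f$, train another model, or use any noise. Its running time includes this work. Appendix B also gives a circuit-size version in which preprocessing of $f$ is free.

Call a defense *non-adaptive* if it accesses $f$ only through ablations of $\mathbf z$, all chosen before it sees any answer.

**Theorem 3 (Accuracy and adaptivity are necessary).**

*(a) If $\eta\ge\min\{\exp(-\lambda),6k\exp(-2\lambda)\}$, there is an $f$ for which no defense is $(\eta,r)$-robust, whatever its running time.*

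*(b) If $c\ge4k$, a non-adaptive defense that is $(0,r)$-robust for every $f$ needs at least $\exp(2\lambda)/(8k)$ queries.*

*Proof.* See Appendix C. ∎

Together, the theorems give the precise form of (1).

**Corollary 1.** *Fix regular parameters, $\varepsilon\in(0,1)$, and functions $N\ge1$ and $\eta\in[0,1)$ of $d$. Let*
$$\Lambda=\min\{\ln N,\ \ln(1/\eta),\ \tfrac12\ln(k/\eta)\},$$
*where the last two terms are infinite if $\eta=0$. Consider defenses that run in time $N\cdot\mathrm{poly}(d,|f|)$ and are $(\eta,r)$-robust for every $f$, for all large $d$. One exists if $\lambda\le(1-\varepsilon)\Lambda$ for all large $d$. Under randomized SETH, none exists if $\lambda\ge(1+\varepsilon)\Lambda$ for all large $d$.*

*Proof.* In the first case $\Lambda\ge(1+\varepsilon)\lambda$, so Theorem 1 applies. In the second, if one of the last two terms attains the minimum for infinitely many $d$, apply Theorem 3(a) at those $d$. Otherwise $N\le\exp(\lambda/(1+\varepsilon))$ for all large $d$, and Theorem 2 applies. ∎

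**Comparing with Jia et al. (2022):** Let $\Delta=1-\binom{d-r}e/\binom de$. Their certificate requires $1-\Delta>\Delta/k$, and hence $\lambda<\ln(k+1)$. Their tightness theorem concerns the classifier that ranks labels by their votes. Theorem 1 changes the classifier and lets $\lambda$ grow without bound at $k=1$, using the same information $p_l(\mathbf x)$. Theorem 2 gives tightness over all defenses.

**Certifying a given input:** The certificate for $\mathbf x$ is a lower confidence bound on $p_l(\mathbf x)$ that satisfies (3). Obtaining it by Monte Carlo takes at least on the order of $1/\eta$ samples. Our time bounds concern prediction and do not include this cost.

## 3 Evaluation

Our comparison is analytical. The constants in Theorem 1 are large, and we make no claim about benchmark performance. Table 1 takes $\eta=0$. For $e\ll d$, multiply each entry by about $d/e$ to obtain a radius.

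**Table 1: The largest guaranteed $\lambda$. The last two rows assume regular parameters.**

| Method | $\lambda$ |
|---|---|
| Levine & Feizi (2020), top-1 | below $\ln2$ |
| Jia et al. (2022), top-$k$ | below $\ln(k+1)$ |
| Any non-adaptive defense with $N$ queries, $c\ge4k$ | at most $\frac12\ln(8kN)$ |
| **Our defense, time $N$, already for top-1** | $(1-o(1))\ln N$ |
| **Any defense in time $N$, under randomized SETH** | at most $(1+o(1))\ln N$ |

For example, let $e=\lceil\sqrt d\rceil$. The existing top-3 certificate is below $1.39\sqrt d$. Theorem 1 gives top-1 radius $C\sqrt d\ln d$ in polynomial time, for every constant $C$. Under randomized SETH, Theorem 2 excludes polynomial time for every regular radius $\omega(\sqrt d\ln d)$.

With unlimited time, any $r\le(d-e)/2$ is attainable. Output a label $l$ for which some $r$-set $T$ has $f(\mathbf z_S)=l$ for all $S$ avoiding $T$. The true label qualifies. It is the only one, because some $S$ avoids any two $r$-sets.

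## 4 Related Work

**Certified defenses and their limits:** Cohen et al. (2019) proved the tight Gaussian smoothing certificate, and Jia et al. (2020) extended it to top-$k$ predictions. Other certificates against sparse attacks include those of Lee et al. (2019) and Hammoudeh & Lowd (2023). Testing two candidate attack locations by masking both is the idea behind PatchCleanser (Xiang et al., 2022). It underlies our game and the exhaustive rule above. Yang et al. (2020) and Kumar et al. (2020) proved limits of smoothing certificates. Those limits do not apply to arbitrary algorithms.

**Computational hardness of robustness:** Bubeck et al. (2019) and Degwekar et al. (2019) constructed tasks where robust classification is computationally hard. We borrow their device of placing an erasable label beside a hard instance, which Degwekar et al. protect with an error-correcting code. An ablation usually misses such a label, so the device alone does not give an accurate base classifier. Degwekar et al. also use random linear codes, whose decoding is assumed to be hard. Our construction has zero error on every ablation and gives the exact exponent from a general satisfiability hypothesis.

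**Searching for a clean subset:** Information set decoding (Prange, 1962) and RANSAC (Fischler & Bolles, 1981) also sample about $\exp(\lambda)$ subsets. They recognize success by fitting a model and checking it against the whole input. A label offers no such check. For private evaluation of black-box functions, Linder et al. (2025) and Steinke & Steinke (2025) prove upper and lower query bounds. The latter use covering designs, and their aggregation step has no running-time guarantee.

**Techniques:** We solve games by multiplicative weights (Freund & Schapire, 1999) with sampled payoffs, in the spirit of Grigoriadis & Khachiyan (1995). The recursion resembles sparse sampling (Kearns et al., 2002). The sets $T_w$ adapt tree-based group testing (Cheraghchi & Nakos, 2020; Price & Scarlett, 2020).

## 5 Conclusion

Under randomized SETH and for regular parameters, we determined to first order the $\ell_0$-norm radius that accuracy under ablation guarantees in a given time. A veto game attains it, and white-box access does not improve it in the worst case. Open directions include practical constants, the exponent when $r$ is a constant fraction of $d-e$, and structural conditions on trained networks that exclude our hard instances.

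## A Proof of Theorem 1

Throughout, $\kappa$ is sufficiently small in terms of $\varepsilon$. We count arithmetic operations as single steps. Carrying $\mathrm{poly}(d,\log c)$ bits of precision suffices.

**Choosing the parameters:** Let $s=\lceil100/\varepsilon\rceil$ and $m=s^3$. Define
$$d'=\min\{d,se\},\qquad r'=\frac{rd'}d,\qquad L=\ln\frac{d'}{d'-e}.$$
Then
$$\frac1\kappa\le r'\le2\kappa(d'-e),\qquad L\ge\frac1s,\qquad r'L\le\Big(1+\frac2s\Big)\lambda.\tag{4}$$
Indeed, $L\ge e/d'\ge1/s$ always, and the other claims are immediate if $d'=d$. If $d'=se$, they follow from $re/d\le\lambda\le2re/d$, $r'=sre/d$ and $L\le1/(s-1)$.

Each round has $B$ blocks of $b$ pixels. Each player vetoes $t$ blocks, and $a$ blocks are retained:
$$t=\Big\lceil\Big(1+\frac1s\Big)\frac{r'}m\Big\rceil,\quad b=\Big\lfloor\frac{d'-e}{smt}\Big\rfloor,\quad B=\Big\lfloor\frac{d'}{mb}\Big\rfloor,\quad a=\Big\lceil\frac e{mb}\Big\rceil.$$
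By (4), $t\ge s$, $mt\le(1+2/s)r'$ and $b\ge1$. Put $F=(d'-e)/(mb)$. Then $st\le F\le2st$, $F-2\le B-a\le F$, and $e/(mb)\ge F/s\ge s$. Consequently,
$$B-a-2t\ge\Big(1-\frac4s\Big)F,\qquad a\le\Big(1+\frac1s\Big)\frac{Fe}{d'-e}.$$

Define $\theta=(1-a/(B-2t))^t$. The last two bounds give $\frac a{B-a-2t}\le(1+\frac6s)\frac e{d'-e}$. Since $\ln(1+Cy)\le C\ln(1+y)$ for $C\ge1$,
$$m\ln\frac1\theta=mt\ln\Big(1+\frac a{B-a-2t}\Big)\le\Big(1+\frac6s\Big)mtL\le\Big(1+\frac{11}s\Big)\lambda.\tag{5}$$

A uniform $a$-subset of $[B]$ avoids $u$ given blocks with probability $\pi(u)=\prod_{i=0}^{u-1}(1-\frac a{B-i})$. Thus
$$\pi(t)\ge\theta,\qquad\pi(2t)/\pi(t)\ge\theta,\qquad\pi(2t)\ge\theta^2.\tag{6}$$

Finally, $B\le2st\exp(L)$ and $tL\le2\lambda/m$. Using $L\ge1/s$,
$$t\ln(3B/t)\le tL\,(s\ln(6s)+1)\le\lambda/s.$$
Since $\binom Bu\le(3B/u)^u$ and $t\le B-a\le2st$, we obtain
$$K:=\binom Bt\le\exp(\lambda/s),\qquad\binom Ba\le\exp(2\lambda).\tag{7}$$

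**Solving one round:** Let $G$ map the $a$-subsets of $[B]$ to $[0,1]$. For $t$-sets $I,J\subseteq[B]$ and a uniform $a$-set $A$, define
$$M(I,J)=\mathbb E\,[\,G(A)\mid A\cap(I\cup J)=\emptyset\,].$$
Let $\mathrm{val}(G)$ be the mixed-strategy value of this matrix game, with the row player maximizing. It is 1-Lipschitz in $G$ for the maximum norm. Because $M$ is symmetric, every $I$ satisfies
$$\min_JM(I,J)\le\mathrm{val}(G)\le\max_JM(I,J).\tag{8}$$

**Lemma 1.** *Let $\gamma,\zeta\in(0,1)$, $R=\lceil16\gamma^{-2}\ln K\rceil$ and $n_0=\lceil48\theta^{-1}\gamma^{-2}\ln(4RK/\zeta)\rceil$. With $Q=2Rn_0$ queries to $G$ and $QK\cdot\mathrm{poly}(d)$ further steps, one can output a number in $[0,1]$ that is within $\gamma$ of $\mathrm{val}(G)$ with probability at least $1-\zeta$.*

*Proof.* We first estimate the vector $Mq$ for a distribution $q$ on $t$-sets. Draw $J\sim q$, draw $A$ uniformly among the $a$-sets avoiding $J$, and query $G(A)$. For every $I$, compute
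$$Y_I=G(A)\,\mathbb I(A\cap I=\emptyset)\,\frac{\pi(t)}{\pi(|I\cup J|)}.$$
Then $\mathbb EY_I=(Mq)(I)\le1$. By (6), $0\le Y_I\le1/\theta$, so its variance is at most $1/\theta$. By Bernstein's inequality, the mean of $n_0$ independent samples has error above $\gamma/4$ with probability at most
$$2\exp(-n_0\theta\gamma^2/48)\le\zeta/(2RK).$$

Start with uniform $q_1$, and do the following for $\tau=1,\dots,R$.

1. Compute an estimate $\hat u_\tau$ of $Mq_\tau$, and let $I_\tau$ maximize it.
2. Compute an estimate $\hat w_\tau$ of $M(I_\tau,\cdot)$, clipped to $[0,1]$. By symmetry, this is the same estimator applied to a point mass.
3. Set $q_{\tau+1}(J)\propto q_\tau(J)\exp\big(-\sqrt{8\ln K/R}\ \hat w_\tau(J)\big)$.

Output the average of $\hat u_\tau(I_\tau)$, clipped to $[0,1]$.

With probability at least $1-\zeta$, all $2RK$ estimates have error at most $\gamma/4$. In that case,
$$\hat u_\tau(I_\tau)\ge\max_I(Mq_\tau)(I)-\gamma/4\ge\mathrm{val}(G)-\gamma/4.$$
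For any sequence of losses in $[0,1]$, the update in step 3 has average regret at most $\sqrt{\ln K/(2R)}\le\gamma/4$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Hence
$$\begin{aligned}\frac1R\sum_\tau\hat u_\tau(I_\tau)&\le\frac1R\sum_\tau\langle q_\tau,\hat w_\tau\rangle+\frac\gamma2\le\min_J\frac1R\sum_\tau\hat w_\tau(J)+\frac{3\gamma}4\\&\le\min_J\frac1R\sum_\tau M(I_\tau,J)+\gamma\le\mathrm{val}(G)+\gamma.\qquad∎\end{aligned}$$

**Defining the full game:** Draw a uniform sequence of $mBb\le d$ distinct pixel positions. Arrange it as an array with $m$ rows, each containing $B$ blocks of $b$ positions.

A *history* of length $j$ is a sequence $h=(A_1,\dots,A_j)$ of $a$-subsets of $[B]$. A complete history, of length $m$, selects $mab\ge e$ positions. Let $S(h)$ consist of the first $e$ of them in array order. For each fixed complete $h$, the set $S(h)$ is uniform over the choice of the array.

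Write labels with $\nu=\lceil\log_2c\rceil$ bits, and fix one bit position. For complete $h$, let $V(h)$ be that bit of $f(\mathbf z_{S(h)})$. For shorter $h$, let
$$V(h)=\mathrm{val}\big(A\mapsto V(h,A)\big).$$

Fix $\mathbf x,\mathbf z,l$ as in (2), and let $\beta$ be the corresponding bit of $l$. Call the array *balanced* if each row contains at most $t$ attacked pixels. In that case, fix for each row $i$ a $t$-set $I_i$ containing all its attacked blocks. Call $h$ *clean* if each of its sets $A_i$ avoids $I_i$.

For any array, let $\mathrm{err}(h)$ be the probability that a uniform completion $h'$ of $h$ has $f(\mathbf x_{S(h')})\ne l$. This quantity refers to the unperturbed input $\mathbf x$.

**Lemma 2.** *For a balanced array and a clean history $h$ of length $j$,*
$$|V(h)-\beta|\le\theta^{-2(m-j)}\,\mathrm{err}(h).$$

*Proof.* If $j=m$, then $\mathbf z_{S(h)}=\mathbf x_{S(h)}$ and the claim holds. For $j<m$, apply (8) with $I=I_{j+1}$:
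$$|V(h)-\beta|\le\max_J\mathbb E\big[\,|V(h,A)-\beta|\ \big|\ A\cap(I_{j+1}\cup J)=\emptyset\,\big].$$
Every $(h,A)$ in this expectation is clean, so the induction hypothesis applies to it. By (6), the conditioning event has probability at least $\theta^2$. The conditional mean of $\mathrm{err}(h,A)$ is therefore at most $\theta^{-2}\mathrm{err}(h)$. ∎

**Evaluating the game:** Set $\gamma=1/(5m)$ and $\zeta=\exp(-2m\lambda)/(20\nu)$. Give each pair of a bit position and an incomplete history its own independent coins. Define $\tilde V=V$ on complete histories. On the others, let $\tilde V(h)$ be the output of Lemma 1 for $A\mapsto\tilde V(h,A)$. This function is independent of the coins at $h$.

By (7), there are at most $\exp(2m\lambda)$ incomplete histories. So, for any array, all these applications of Lemma 1 succeed together with probability at least $0.95$. The Lipschitz property then gives $|\tilde V-V|\le m\gamma=1/5$ everywhere, for every bit.

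We compute values of $\tilde V$ only when they are queried, and store them. For $h$ of length $j$, computing $\tilde V(h)$ takes at most $mQ^{m-j}K\cdot\mathrm{poly}(d,\log c)$ steps. Here $Q=O_\varepsilon(\lambda(\lambda+\ln\nu))/\theta$. Since $m$ depends only on $\varepsilon$, (7) bounds the cost for all bits by
$$O_\varepsilon(1)\cdot\theta^{-(m-j)}\exp(2\lambda/s)\cdot\mathrm{poly}(d,\log c).\tag{9}$$

**Building the top-$k$ list:** Let $m_0$ be the largest integer in $[0,m]$ with $\rho:=\theta^{m_0}\ge2/(k+1)$. We claim that
$$\eta\le\theta^{2m-m_0}/80.\tag{10}$$
If $m_0=m$, this follows from (5) and $\eta\le\exp(-(1+\varepsilon)\lambda)$. Otherwise, maximality and (5) give
$$\theta^{2m-m_0}>\frac k2\,\theta^{2m+1}\ge\frac k2\exp\Big(-\Big(2+\frac{23}s\Big)\lambda\Big),$$
and (10) follows from $\eta\le k\exp(-(2+\varepsilon)\lambda)$. Both cases use $\lambda\ge1/\kappa$.

A *trial* draws an array and a uniform history $h$ of length $m_0$. It computes $\tilde V(h)$ for each bit, rounds, and votes for the resulting label if it is valid. The defense runs $n=\lceil15\ln(1/\alpha)/\rho\rceil$ independent trials. Among the labels that receive votes, it returns up to $k$ with the most votes.

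The number of attacked pixels in a row is hypergeometric, with mean and variance at most $r'/m$. By Chebyshev's inequality and a union bound, the array is unbalanced with probability at most $s^2m^2/r'\le0.05$. Given a balanced array, $h$ is clean with probability at least $\rho$, by (6).

Over the array and $h$, we have $\mathbb E\,\mathrm{err}(h)=1-p_l(\mathbf x)\le\eta$. Markov's inequality and (10) give
$$\Pr\big(\mathrm{err}(h)>\theta^{2(m-m_0)}/4\big)\le\rho/20.$$
By Lemma 2, with probability at least $0.9\rho$, every bit satisfies $|V(h)-\beta|\le1/4$. Since $1/4+1/5<1/2$, a trial votes for $l$ with probability at least $0.95\cdot0.9\rho>0.85\rho$.

By the Chernoff bound, $l$ receives more than $\rho n/2\ge n/(k+1)$ votes, except with probability $\exp(-0.068\rho n)\le\alpha$. At most $k$ labels can exceed $n/(k+1)$ votes, so $l$ is returned.

By (5) and (9), the total time is
$$O_\varepsilon(1)\cdot\exp((1+13/s)\lambda)\cdot\ln(1/\alpha)\cdot\mathrm{poly}(d,\log c).$$
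Because $13/s<\varepsilon$ and $\lambda\ge1/\kappa$, the constant is absorbed into $\exp((1+\varepsilon)\lambda)$. ∎

## B Proof of Theorem 2

**Choosing the witness length:** Define
$$v_0=\lceil10/\varepsilon\rceil,\quad\omega=\log_2\frac d{d-e},\quad u=\lceil v_0/\omega\rceil,\quad v=\lfloor u\omega\rfloor-4,\quad n(d)=v\lfloor r/u\rfloor.$$
We have $v_0\le u\omega\le v_0+\log_2d$, while $r\omega=\lambda/\ln2$ grows faster than $\log d$. So, for large $d$, we have $u\le r$, $2^v=O(d)$, and
$$\Big(1-\frac\varepsilon2-o(1)\Big)\frac\lambda{\ln2}\le n(d)\le\frac\lambda{\ln2}.\tag{11}$$
Also $\lambda\le re/(d-e)=o(e)$, so $n(d)=o(e)$. Write $n=n(d)$.

**Lemma 3.** *In randomized time $\mathrm{poly}(d)$, one can construct a description of sets $T_w\subseteq[d]$, for $w\in\{0,1\}^n$, each of size at most $r$. With probability at least $1-2^{-d}$, a deterministic $\mathrm{poly}(d)$-time decoder lists $\{w:T_w\cap S=\emptyset\}$ correctly for every $e$-set $S$.*

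*Proof.* Identify the strings $w$ with the leaves of a $2^v$-ary tree of depth $\lfloor r/u\rfloor$. We assign $u$ pixel positions to each non-root node. The set $T_w$ consists of all positions on the path to $w$.

To assign them, take a uniform polynomial of degree less than $2du$ over the field of size $4^d$. Evaluate it at a distinct point for each pair of a node and an index in $[u]$. There are at most $2^{n+1}u\le4^d$ such pairs. Read each value as an integer and reduce it modulo $d$.

The positions are $2du$-wise independent, and each takes any given value with probability at most $1/d+4^{-d}$. For fixed $S$, all positions of one node avoid $S$ with probability at most
$$(1-e/d)^u(1+d4^{-d})^u\le\tfrac43\,2^{-v-4}.$$

Call a node *alive* if all positions on its path from the root avoid $S$. Alive nodes form a subtree containing the root. If at least $2d$ non-root nodes are alive, then some subtree containing the root, with exactly $2d$ other nodes, is entirely alive.

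Such a subtree is determined by listing, in breadth-first order, which children of each node it contains. The number of these subtrees is thus at most
$$\binom{2^v(2d+1)}{2d}\le(6\cdot2^v)^{2d}.$$
By independence, one of them is alive with probability at most $(6\cdot2^v\cdot\frac43\,2^{-v-4})^{2d}=4^{-d}$. A union bound over at most $2^d$ sets $S$ gives failure probability $2^{-d}$.

The decoder explores alive nodes from the root and stops if it finds $2d$ non-root ones. Each node has $O(d)$ children, so this takes polynomial time. ∎

**Constructing the base classifier:** A *message* is a pair $(\varphi,\psi)$. Here $\varphi$ is a Boolean circuit with $n$ inputs and $O(n)$ gates, and $\psi:\{0,1\}^n\to[c]$ is a labeling. Reading bit strings as integers, we use the following labelings.

- If $c\ge\exp(\lambda)$, let $\psi(w)=1+w$. This lies in $[c]$ by (11).
- If $k\le d^{O(1)}$, let $\psi(w)=1+\min\{k,Pw+p\}$. Here $w\mapsto Pw+p$ is an affine map over $\mathbb F_2$ to $j=\lceil\log_2(k+1)\rceil$ bits.

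A message takes $O(n\log d)=o(e\log d)$ bits. Let $q$ be the power of two in $[d,2d)$. Regard the padded message as a polynomial of degree less than $e$ over $\mathbb F_q$. Let $\mathrm{Enc}(\varphi,\psi)$ be its values at $d$ fixed distinct points. Any $e$ of these values determine the message by interpolation.

Identify $\mathbb F_q$ and $[c]$ with disjoint subsets of $\Sigma$. On an ablated input with retained set $S$, the base classifier $f$ does the following.

1. If a retained pixel is a label, it outputs the first such label.
2. Otherwise, it interpolates $(\varphi,\psi)$ and runs the decoder of Lemma 3 on $S$.
3. It outputs $\psi(w)$ for the lexicographically first listed $w$ that satisfies $\varphi$. If any step fails, it outputs 1.

A circuit for $f$ can be built in time $\mathrm{poly}(d)$. From now on, assume the event in Lemma 3 holds.

Suppose $\varphi$ is satisfiable, with lexicographically first solution $w^*$. Obtain $\mathbf x$ from $\mathrm{Enc}(\varphi,\psi)$ by writing the label $\psi(w^*)$ on $T_{w^*}$. If $S$ meets $T_{w^*}$, step 1 outputs $\psi(w^*)$. Otherwise the interpolation is correct and $w^*$ is listed, so step 3 outputs $\psi(w^*)$.

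Thus $p_{\psi(w^*)}(\mathbf x)=1$, and $\mathbf x$ differs from $\mathrm{Enc}(\varphi,\psi)$ in at most $r$ pixels. Robustness gives
$$\Pr\big(\psi(w^*)\in g_k(\mathrm{Enc}(\varphi,\psi))\big)\ge1-\frac1{4k}.\tag{12}$$
The input in (12) can be computed without knowing $w^*$. We use it to find $w^*$.

**Case I, $c\ge\exp(\lambda)$:** Run the defense once and test the assignment named by each output label. This finds a solution with probability at least $3/4$. The list is no longer than the defense's running time.

**Case II, $k\le d^{O(1)}$:** We maintain a set $W$ of prefixes that contains a prefix of $w^*$, starting with the empty string. At stage $i=1,\dots,n$, extend each member in both ways. Then, while $|W|\ge2^{j+1}(k+1)$, prune $W$ as follows.

Draw $p$ and the first $i$ columns of $P$ uniformly, and set the other columns to zero. The resulting $\psi$ depends only on the prefix of length $i$. The hash values of members of $W$ are uniform and pairwise independent. By Chebyshev's inequality, a given value is missed with probability at most $2^j/|W|\le1/(2(k+1))$. So $\psi$ maps $W$ onto $[k+1]$ with probability at least $1/2$. Try up to $d$ times to find such a $\psi$.

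Run the defense $8k^2d$ times on $\mathrm{Enc}(\varphi,\psi)$. Select the label in $[k+1]$ that is omitted most often, and delete the prefixes with that label. At least one prefix is deleted.

Every run omits some label in $[k+1]$, so the selected label is omitted in at least a $1/(2k)$ fraction of the runs. By (12) and Hoeffding's inequality, it equals $\psi(w^*)$ with probability at most $\exp(-d)$.

There are $O(nk^2)$ pruning steps. With probability $1-o(1)$, the final set contains $w^*$, and we test all its members. This uses $\mathrm{poly}(d)$ calls to the defense and $\mathrm{poly}(d)$ further time.

**Bounding the time:** Given a circuit with $n_1$ inputs and $Cn_1$ gates, choose the least $d$ with $n(d)\ge n_1$, and add unused inputs. Since $n(d-1)<n_1$, regularity and (11) give
$$\lambda(d)\le(1+o(1))\frac{n_1\ln2}{1-\varepsilon/2},\qquad d=2^{o(n_1)}.$$
Build $f$, run the appropriate case, and accept only on finding a satisfying assignment. The algorithm never accepts an unsatisfiable circuit. It accepts a satisfiable one with probability at least $3/4-o(1)$. Because $1-\varepsilon\le(1-\varepsilon/2)^2$, its running time is
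$$\exp((1-\varepsilon)\lambda)\cdot\mathrm{poly}(d)\le2^{(1-\varepsilon/2)n_1+o(n_1)}.$$

For the last assertion, we use the sparsification lemma (Impagliazzo, Paturi & Zane, 2001). For any fixed width and $\xi>0$, it writes an $n_1$-variable CNF as a disjunction of at most $2^{\xi n_1}$ CNFs of that width, each with $O(n_1)$ clauses. It takes time $2^{\xi n_1}\mathrm{poly}(n_1)$. With $\xi=\varepsilon/4$, we decide CNF satisfiability of every fixed width in time $2^{(1-\varepsilon/4)n_1+o(n_1)}$, which refutes randomized SETH. ∎

**Free preprocessing:** The classifier $f$ does not depend on $\varphi$. Fix, for each $d$, one $f$ for which Lemma 3 succeeds. Suppose this single sequence of base classifiers had $(0,r)$-robust randomized circuits of size $\exp((1-\varepsilon)\lambda)$, however they were found. The same reduction, followed by amplification and fixing the coins, would give satisfiability circuits of size $2^{(1-\varepsilon/2)n_1+o(n_1)}$.

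## C Proof of Theorem 3

Let $\mathbf z$ have a blank symbol, distinct from the labels, at every pixel. Given $r$-sets $T_1,\dots,T_u$, let $\eta_j$ be the probability that a uniform $S$ avoids both $T_j$ and some $T_i$ with $i\ne j$.

For $u\le c$, obtain $\mathbf x^j$ from $\mathbf z$ by writing label $j$ on $T_j$. Define $f_0$ as follows:

- If it sees a label, it outputs the first one.
- If it sees only blanks and $j$ is the only index with $S\cap T_j=\emptyset$, it outputs $j$.
- Otherwise, it outputs 1.

Under $f_0$, we have $p_j(\mathbf x^j)\ge1-\eta_j$.

**Part (a):** Taking $k+1$ equal sets gives $\eta_j\le\exp(-\lambda)$.

Alternatively, draw $2k+2$ independent uniform $r$-sets. Then $\mathbb E\eta_j\le(2k+1)\exp(-2\lambda)$. Fix an outcome in which the average of the $\eta_j$ obeys this bound. At least $k+1$ indices have
$$\eta_j\le2(2k+1)\exp(-2\lambda)\le6k\exp(-2\lambda).$$
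Keep $k+1$ of these sets and renumber them. Discarding sets cannot increase any $\eta_j$.

One of the two constructions therefore has $\eta_j\le\eta$ for all $j\in[k+1]$. A robust defense must include each of these labels in $g_k(\mathbf z)$ with probability at least $1-1/(4k)$. Its expected list length is then at least $k+1/2$, a contradiction.

**Part (b):** Draw $u=4k$ independent uniform $r$-sets. Let $f_j$ agree with $f_0$, except that it outputs $j$ on every all-blank ablation avoiding $T_j$. Under $f_j$, we have $p_j(\mathbf x^j)=1$. So, given $f_j$, the defense must include $j$ in $g_k(\mathbf z)$ with probability at least $3/4$.

Suppose the defense makes at most $N$ queries. Its masks are independent of the sets $T_i$. The answers of $f_j$ and $f_0$ differ only if some mask avoids both $T_j$ and another set. This has probability at most $4kN\exp(-2\lambda)$.

Under $f_0$, a uniform $j\in[4k]$ belongs to the output with probability at most $1/4$. Averaging over $j$ and the sets gives
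$$\frac34\le\frac14+4kN\exp(-2\lambda),$$
so $N\ge\exp(2\lambda)/(8k)$. ∎
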